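# On the speed of imitation dynamics in concave potential population games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time that imitation dynamics need to approach a Nash equilibrium is studied for population games with $m$ actions, rewards in $[0,1]$, and a smooth concave potential. If the net imitation rate is a smooth nondegenerate function of the two rewards being compared, then, from the uniform configuration, the potential is within $O((\log m)/t)$ of its maximum at time $t$. This order is optimal, and the constant depends only on the rule and on the smoothness of the game. For strictly positive Lipschitz imitation rates, the bound extends to every connected undirected community network, with a constant that also depends on the network. In contrast, convergence can be very slow if the sensitivity to reward differences varies with the pair of actions by an arbitrarily small fixed proportion. For every $\alpha<1/2$ and all large $m$, there is a game with linear rewards and concave potential in which such a dynamics, from a nearly uniform configuration, keeps a fixed equilibrium gap until time $\exp(m^\alpha)$.

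## I. Introduction

Under an imitation dynamics, a player compares her reward with that of one other player and may copy his action. Zino, Como, and Fagnani [1] introduced a wide class of such dynamics, asking only that the net flow between two actions point toward the better one. The class contains nonlinear rules, as well as rules whose sensitivity to a reward difference depends on the pair of actions. They studied convergence to Nash equilibria in potential games, first in a fully mixed population and then on community networks [2]. We ask how long convergence takes, and whether the answer is the same across the class. This matters most when the number $m$ of actions is large, as in routing.

Monotonicity of the potential does not answer the question. The dynamics slow down near the equilibria of every sub-game, and the wait depends on how rare the missing actions have become. For the replicator equation with a concave potential $\Phi$, relative entropy is a second Lyapunov function and gives

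$$\int_0^\infty\big(\Phi(x^*)-\Phi(x(t))\big)\,dt\le \mathrm{KL}(x^*\|x(0))\tag{1}$$

for every equilibrium $x^*$; see [3], [4]. This argument extends to gradient flows of Hessian metrics [4], [5]. It does not cover general nonlinear rules, under which the components of a mixture of actions may decline although the mixture earns more than the average (cf. [6]).

Convergence times in congestion games are known for particular protocols of proportional type [7], [8]. Exponential lower bounds are known for follow-the-regularized-leader algorithms in finite potential games [9], where the potential is not concave. We know of no earlier rate for general nonlinear imitation rules, and of no superpolynomial lower bound for nondegenerate imitation with a concave potential.

We prove two results for games with a smooth concave potential.

- **Rules that look only at rewards are fast.** Inequality (1) holds, with right-hand side $C(1+\mathrm{KL})$, for every smooth nondegenerate rule that depends only on the two rewards (Theorem 9). This includes the Fermi rule and the arctangent rule of [1] with a common sensitivity. The constant does not depend on $m$. If the imitation rates are strictly positive and Lipschitz, the bound also holds on each connected undirected community network (Theorem 10).
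- **Pair-dependent rules can be very slow.** Perturb the sensitivities pair by pair by at most one percent, or by any other fixed amount. The time needed to reach a fixed accuracy from a nearly uniform configuration can then rise from $O(\log m)$ to $\exp(m^{1/2-o(1)})$. This happens with linear rewards, even when the unperturbed dynamics is the replicator equation (Theorem 14).

The first proof replaces the entropy Lyapunov function by an inequality along trajectories: a change in the excess rewards must be paid for by a gain in potential, however slowly the change occurs (Lemma 6).

Section II describes the model. Sections III and IV prove the two results, Section V gives examples, and Section VI lists open problems. Three elementary lemmas are proved in the Appendix.

We write $\delta^{(i)}$ for the $i$th coordinate vector, $z^+=\max\{z,0\}$, and $\mathrm{KL}(y\|x)=\sum_i y_i\log(y_i/x_i)$. The letters $C$ and $c$ denote positive constants that may change from line to line and never depend on $m$.

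## II. Concave Population Games and Imitation Dynamics

Let $\mathcal A$ be a set of $m$ actions, let $\mathcal H=\{x\in\mathbb R^{\mathcal A}:\sum_ix_i=1\}$, and let $\mathcal X=\mathcal H\cap\mathbb R_+^{\mathcal A}$ be the set of configurations.

**Definition 1.** Let $L\ge1$. An *$L$-smooth concave game* consists of a reward function $r:\mathcal H\to\mathbb R^{\mathcal A}$ and a concave potential $\Phi:\mathcal H\to\mathbb R$ such that:

1. the derivative of $\Phi$ at $x$ in any zero-sum direction $z$ is $r(x)\cdot z$;
2. $\|r(x)-r(y)\|_\infty\le L\|x-y\|_1$ on $\mathcal H$;
3. $r(x)\in[0,1]^{\mathcal A}$ on $\mathcal X$.

For $x\in\mathcal X$, put $\bar r(x)=x\cdot r(x)$. Define the excess rewards, their variance, and the potential gap by

$$g_i(x)=r_i(x)-\bar r(x),\qquad \sigma^2(x)=\sum_ix_ig_i(x)^2,\qquad \Gamma(x)=\max_{\mathcal X}\Phi-\Phi(x).$$

All three are at most $1$ in absolute value. The Nash equilibria are the maximizers $x^*$ of $\Phi$ on $\mathcal X$. They satisfy $g_i(x^*)\le0$, with equality if $x_i^*>0$. Concavity gives

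$$y\cdot g(x)\ge\Phi(y)-\Phi(x),\qquad x,y\in\mathcal X.\tag{2}$$

The next lemma is a version of the standard cocoercivity inequality [11, Theorem 2.1.5].

**Lemma 2.** If $x,y\in\mathcal X$ and $\Phi(x)\ge\Phi(y)$, then

$$\|g(x)-g(y)\|_\infty^2\le16L\big[y\cdot g(x)+2(\Phi(x)-\Phi(y))\big].$$

In particular,

$$\|g(x)-g(x^*)\|_\infty^2\le32L\,\Gamma(x).\tag{3}$$

Hence $\Gamma\le\max_ig_i\le\sqrt{32L\Gamma}$. Upper and lower bounds on $\Gamma$ therefore also bound the gain that an average player could obtain by deviating.

The imitation dynamics of [1] are the equations

$$\dot x_i=x_i\sum_jx_j\big(f_{ji}(x)-f_{ij}(x)\big),$$

where the $f_{ij}$ are Lipschitz and $f_{ji}-f_{ij}$ has the sign of $r_i-r_j$.

**Definition 3.** An imitation dynamics is *$\kappa$-regular* if $f_{ji}-f_{ij}=w_{ij}\,(r_i-r_j)$ for continuous functions $w_{ij}=w_{ji}:\mathcal X\to[1/\kappa,\kappa]$. It is *$\kappa$-impartial* if, in addition, some continuous $\lambda:\mathcal X\to[1/\kappa,\kappa]$ satisfies

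$$|w_{ij}(x)-\lambda(x)|\le\kappa\big(|g_i(x)|+|g_j(x)|\big),\qquad i,j\in\mathcal A.\tag{4}$$

Impartiality means that all actions earning about the average reward are compared with about the same sensitivity. A regular dynamics reads

$$\dot x_i=x_iv_i,\qquad v_i=\sum_jx_jw_{ij}\,(g_i-g_j).\tag{5}$$

**Example 1 (Reward-based rules).** Let $f_{ij}=f(r_i,r_j)$, where

$$f(b,a)-f(a,b)=(a-b)\,w(a,b)\tag{6}$$

and $w$ is positive and Lipschitz on $[0,1]^2$. This is what we mean by a smooth nondegenerate rule. It is impartial, with $\lambda=w(\bar r,\bar r)$ and with $\kappa$ depending only on $w$.

**Example 2 (Pair-dependent sensitivities).** Let $\phi\in C^2(\mathbb R)$ be odd and positive on $(0,\infty)$, with $\phi'(0)>0$. For a symmetric matrix $K$ with positive entries, consider

$$\dot x_i=x_i\sum_jx_j\,\phi\big(K_{ij}(r_i-r_j)\big).\tag{7}$$

The choice $\phi=\frac2\pi\arctan$ gives [1, Example 3], and $\phi(z)=\tanh(z/2)$ gives the Fermi rule. The replicator equation has $\phi(z)=z$ and $K_{ij}=1$. The dynamics (7) is always regular. It falls under Example 1 when all the $K_{ij}$ are equal.

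We will also use (5) with time-dependent weights. Along a solution we write $g(t)$ for $g(x(t))$, and similarly for other quantities. Unless stated otherwise, constants depend only on $\kappa$ and $L$.

**Lemma 4.** Let $x(t)$ solve (5) with continuous symmetric weights $w_{ij}(t)\in[1/\kappa,\kappa]$. Then:

(i) $\sigma^2/\kappa\le\dot\Phi\le\kappa\sigma^2$, so $\Gamma$ is nonincreasing and $\int_s^\infty\sigma^2\le\kappa\Gamma(s)$;

(ii) $|v_i|\le\kappa\min\{1,|g_i|+\sigma\}$, and $v_i\ge g_i/\kappa-\kappa\sigma$ whenever $g_i\ge0$;

(iii) $\|\dot x\|_1+\|\dot g\|_\infty\le C\sigma$ and $|(\sigma^2)'|\le C\sigma^2$ almost everywhere.

**Remark 1.** We do not use the convergence theorem of [1], because Lemma 5 of that paper does not hold as stated. It asserts that the potential at a non-Nash rest point $\bar x$ is smaller than at all nearby interior points. For $r_i=1-x_i$ and $\bar x=(\frac12,\frac12,0)$, the points $(\frac12+s,\frac12-s-s^3,s^3)$ have potential $\Phi(\bar x)-s^2+O(s^3)$.

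## III. Fast Convergence of Impartial Imitation Dynamics

We first isolate the properties that the proof uses, so that it also applies to networks. Call a trajectory as in Lemma 4 *admissible* if $x(0)$ has full support and there is a continuous $\omega:\mathbb R_+\to[0,\kappa]$ such that, with $\Delta(s,t)=\int_s^t\omega$,

$$|v_i-g_i|\le\kappa(g_i^2+\omega),\tag{8}$$

$$\sigma^2\le\kappa\omega,\qquad \omega(s)\le\kappa\Delta(s,s+1),\qquad \Delta(s,\infty)\le\kappa\big(\omega(s)+\Gamma(s)\big).\tag{9}$$

It follows that $\Delta(0,\infty)\le C$ and $0\le\Phi(t)-\Phi(s)\le C\Delta(s,t)$ for $s\le t$. In a fully mixed population we will take $\omega=\sigma^2$, so that $\Delta$ is comparable to the gain in potential.

### A. Admissible trajectories and fully mixed populations

Lemma 4 gives $\|g(t)-g(s)\|_\infty^2\le C(t-s)\Delta(s,t)$. The main step is to remove the factor $t-s$. We first do so on average, on intervals where $g$ varies little.

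**Lemma 5.** There are constants $d_0\in(0,1]$ and $M$ with the following property. If an admissible trajectory satisfies

$$d:=\max_{\tau,\tau'\in[s,t]}\|g(\tau)-g(\tau')\|_\infty\le d_0,$$

then

$$A(s,t):=\frac1{t-s}\int_s^t\|g(\tau)-g(s)\|_\infty^2\,d\tau\le M\Delta(s,t).$$

*Proof.* Put $h=t-s$ and $\Delta=\Delta(s,t)$. In this proof $C$ does not depend on $d_0$, on $M$, or on the integer $n\ge2$ chosen below. By Lemma 4(iii) and the Cauchy–Schwarz inequality,

$$d+\|x(\tau)-x(s)\|_1\le C\sqrt{h\Delta},\qquad \tau\in[s,t].\tag{10}$$

This settles the case $h\le1$ if $M$ is large. By induction, it suffices to treat $h>1$, assuming the claim for intervals of length $h/n$.

Let $\mathbb E$ denote the average over $i$ with weights $x_i(s)$, and define

$$U_i(\tau)=\log\frac{x_i(\tau)}{x_i(s)},\qquad G_i(\tau)=\int_s^\tau g_i,\qquad V=\int_s^t\mathbb E\,g_i^2.$$

By (8), $\mathbb E|U_i-G_i|\le\kappa(V+\Delta)$. Jensen's inequality gives $\mathbb EU_i\le0$, and $\log z\le z-1$ gives $\mathbb EU_i^+\le\|x(\tau)-x(s)\|_1$. By Lemma 2,

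$$\mathbb E\,g_i(\tau)\ge\frac1{16L}\|g(\tau)-g(s)\|_\infty^2-C\Delta.$$

Integrating, we obtain $\mathbb EG_i(\tau)\ge-Ch\Delta$ and

$$hA(s,t)\le C(V+h\Delta).\tag{11}$$

Moreover,

$$\mathbb E|G_i|=2\mathbb EG_i^+-\mathbb EG_i\le C\big(V+h\Delta+\sqrt{h\Delta}\big).$$

Since $d\le\min\{d_0,C\sqrt{h\Delta}\}$, it follows that

$$d\,\mathbb E|G_i(\tau)|\le C(d_0V+h\Delta).\tag{12}$$

It remains to bound $V$. Divide $[s,t]$ into $n$ equal intervals $I_l$, and let $a_{il}$ be the mean of $g_i$ on $I_l$. The variance of $g_i$ on $I_l$ is at most $A(I_l)$, so

$$\int_{I_l}g_i^2\le\frac hn\big(a_{il}^2+A(I_l)\big).$$

From $|a_{il}-g_i(s)|\le d$ we get $a_{il}^2\le g_i(s)^2+2d|a_{il}|$. Also, $\frac hn a_{il}$ is a difference of two values of $G_i$. Therefore

$$V\le h\sigma^2(s)+4nd\max_\tau\mathbb E|G_i(\tau)|+\frac hn\sum_lA(I_l)\le Cn(d_0V+h\Delta)+\frac Mn h\Delta.$$

The second inequality uses (9), (12), and the induction hypothesis. If $Cnd_0\le1/2$, we can absorb the term in $V$. Then (11) yields $A(s,t)\le C_1(n+M/n)\Delta$ for a constant $C_1$. Choose first $n\ge2C_1$, then $d_0$ small enough, and finally $M\ge2C_1n$. ∎

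We now remove the restriction on $d$. Lemma 5 forces successive small displacements of $g$ to take geometrically decreasing times, so the first displacement takes at least half of the total time.

**Lemma 6.** Every admissible trajectory satisfies

$$\|g(s+h)-g(s)\|_\infty^2\le C\,\Delta(s,s+2h),\qquad s,h\ge0.$$

*Proof.* Put $\rho=\sqrt{4M\Delta(s,s+2h)}$. If $\rho=0$, use (10). If $12\rho>d_0$, use $\|g\|_\infty\le1$.

Otherwise, set $s_0=s$. Let $s_{k+1}$ be the first time in $(s_k,s+2h]$ at which $\|g-g(s_k)\|_\infty=3\rho$, or $s+2h$ if there is no such time. By uniform continuity, $s+2h$ is reached in finitely many steps. Write $\ell_k=s_{k+1}-s_k$.

Lemma 5 applies on $[s_k,s_{k+2}]$ and on its subintervals. By Markov's inequality, on each such interval $g$ is farther than $\rho$ from its initial value for at most a quarter of the time.

In particular, $g$ is within $\rho$ of $g(s_{k+1})$ during at least three quarters of $[s_{k+1},s_{k+2}]$. At those times it is at distance at least $2\rho$ from $g(s_k)$. Hence

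$$\tfrac34\ell_{k+1}\le\tfrac14(\ell_k+\ell_{k+1}),$$

that is, $\ell_{k+1}\le\ell_k/2$. Summing gives $\ell_0\ge h$, so $\|g(s+h)-g(s)\|_\infty\le3\rho$. ∎

On the other hand, $g$ cannot stand still away from equilibrium. Fix a Nash equilibrium $x^*$, and let $\mathbb E$ now denote the average with weights $x_i^*$. Put

$$D=1+\mathrm{KL}(x^*\|x(0)),\qquad U_i(t)=\log\frac{x_i(t)}{x_i(0)}.$$

By Jensen's inequality,

$$\mathbb EU_i^+(t)\le\mathrm{KL}(x^*\|x(0))+\log\sum_i\max\{x_i(0),x_i(t)\}\le D.\tag{13}$$

**Lemma 7.** For each $\varepsilon\in(0,1)$ there is $\Lambda=\Lambda(\varepsilon,\kappa)$ with the following property. If a fully supported trajectory as in Lemma 4 has $\Gamma(s)\ge\varepsilon$, then $\|g(s+h)-g(s)\|_\infty\ge\varepsilon/4$ for some $0\le h\le\Lambda(D+s)$.

*Proof.* By (2), $\mathbb Eg_i(s)\ge\varepsilon$. The actions with $g_i(s)\ge\varepsilon/2$ therefore have $x^*$-mass at least $\varepsilon/2$. Suppose that $g$ stays within $\varepsilon/4$ of $g(s)$ on $[s,s+h]$. By Lemma 4(i) and (ii), each of these actions satisfies

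$$U_i(s+h)\ge-\kappa s+\frac{\varepsilon h}{4\kappa}-\kappa\sqrt{\kappa h}.$$

By (13), the right-hand side is at most $2D/\varepsilon$. This fails for $h=\Lambda(D+s)$ if $\Lambda$ is large. ∎

**Proposition 8.** Every admissible trajectory satisfies $\int_0^\infty\Gamma\le CD$.

*Proof.* Define $S(t)=D+\int_0^t\Gamma$.

*Step 1: a fixed accuracy is reached in time $O(D)$.* Fix $\varepsilon\in(0,1)$, and let $s_0=0$ and $s_{k+1}=s_k+2\Lambda(D+s_k)$. As long as $\Gamma(s_k)\ge\varepsilon$, Lemmas 6 and 7 give $\Delta(s_k,s_{k+1})\ge c\varepsilon^2$. This can happen at most $C/\varepsilon^2$ times. Thus $\Gamma(C_\varepsilon D)<\varepsilon$ for some $C_\varepsilon$ depending only on $\varepsilon,\kappa,L$. Consequently,

$$S(T)\le2\varepsilon T\qquad\text{for }T=(1+C_\varepsilon)D/\varepsilon.\tag{14}$$

*Step 2: an integral inequality for $S$.* Put $G_i(t)=\int_0^tg_i$ and $V(t)=\int_0^t\mathbb Eg_i^2$. On the support of $x^*$, (3) gives $|g_i|\le C\sqrt\Gamma$, so $V\le CS$. By (2), (8), and (13),

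$$0\le\int_0^t\Gamma\le\mathbb EG_i\le\mathbb EG_i^+\le C(D+V).$$

Hence

$$S\le C(D+V),\qquad \mathbb E|G_i|\le CS.\tag{15}$$

Let $\theta\in(0,1/2]$, and let $a_i(\tau)$ be the mean of $g_i$ on $[(1-\theta)\tau,\tau]$. Since $\Gamma$ is nonincreasing, on the support of $x^*$ we have

$$|a_i(\tau)|\le C\sqrt{\Gamma(\tau/2)}\le C\sqrt{S(\tau)/\tau}.$$

By (15), $\mathbb E|a_i(\tau)|\le CS(\tau)/(\theta\tau)$. Using Lemma 6 to bound $g_i(\tau)-a_i(\tau)$, we obtain

$$\mathbb Eg_i(\tau)^2\le\frac C\theta\Big(\frac{S(\tau)}\tau\Big)^{3/2}+C\Delta\big((1-\theta)\tau,(1+\theta)\tau\big).$$

Writing $\Delta(s,s')=\Delta(s,\infty)-\Delta(s',\infty)$ and using (9) gives

$$\int_0^t\Delta\big((1-\theta)\tau,(1+\theta)\tau\big)\,d\tau\le\Big(\frac1{1-\theta}-\frac1{1+\theta}\Big)\int_0^t\Delta(s,\infty)\,ds\le C\theta S(t).$$

We use these two bounds to estimate $V(t)-V(T)$ in (15), and fix $\theta$ small enough to absorb the term $C\theta S(t)$. For a constant $C_2\ge1$ and all $t\ge T>0$, we get

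$$S(t)\le C_2S(T)+C_2\int_T^t\Big(\frac{S(\tau)}\tau\Big)^{3/2}d\tau.$$

*Step 3: conclusion.* Suppose that $S$ reaches the value $2C_2S(T)$. At the first such time, the last inequality gives $S(T)\le2(2C_2S(T))^{3/2}T^{-1/2}$, that is, $S(T)/T\ge1/(32C_2^3)$. This is excluded by (14) with $\varepsilon=1/(100C_2^3)$. For that choice, $S(t)\le2C_2S(T)\le CD$ at all times. ∎

**Theorem 9.** For all $\kappa,L\ge1$ there is $C=C(\kappa,L)$ such that the following holds. Let $x(t)$ solve a $\kappa$-impartial imitation dynamics in an $L$-smooth concave game, with $x(0)$ of full support. Then, for every Nash equilibrium $x^*$,

$$\int_0^\infty\Gamma(x(t))\,dt\le C\big(1+\mathrm{KL}(x^*\|x(0))\big).\tag{16}$$

In particular, $\Gamma(x(t))\le C(1+\log m)/t$ if $x(0)$ is uniform.

*Proof.* Use $\int_0^t\lambda(x(s))\,ds$ as the time variable. This changes the integral by a factor of at most $\kappa$ and replaces $w_{ij}$ by $w_{ij}/\lambda$. By (4), the new growth rates satisfy

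$$|v_i-g_i|\le\kappa^2\sum_jx_j(|g_i|+|g_j|)^2\le2\kappa^2(g_i^2+\sigma^2).$$

After enlarging $\kappa$, this is (8) with $\omega=\sigma^2$, and Lemma 4 gives (9). Proposition 8 applies. The last assertion follows because $\Gamma$ is nonincreasing. ∎

### B. Community networks

We use the model of [2]. There are finitely many communities $k$, of sizes $p_k>0$ with $\sum_kp_k=1$. Their interaction matrix $W\ne0$ is nonnegative, symmetric, and irreducible. The mass $X_{ik}$ of players in community $k$ who use action $i$ satisfies $\sum_iX_{ik}=p_k$ and

$$\dot X_{ik}=\sum_{j,l}W_{kl}\big(X_{jk}X_{il}f_{ji}(x)-X_{ik}X_{jl}f_{ij}(x)\big),\qquad x_i=\sum_kX_{ik}.\tag{17}$$

For general potential games, [2] proves convergence to a Nash equilibrium when the equilibria are isolated and fully supported. For concave games, the next result needs neither condition and gives a rate of approach to equilibrium.

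**Theorem 10.** Let $f_{ij}=f(r_i,r_j)$ be as in Example 1, with $f$ positive and Lipschitz on $[0,1]^2$. In every $L$-smooth concave game, every solution of (17) for which $x(0)$ has full support satisfies (16), with $C=C(f,L,p,W)$.

*Proof.* Here constants may depend on $f,L,p,W$. Let $X_i=(X_{ik})_k$ and $\pi_i=X_i/x_i$. Summing (17) over $k$ and using the symmetry of $W$ gives (5), with

$$w_{ij}(t)=(\pi_i^\top W\pi_j)\,w(r_i,r_j).$$

In particular, $|v_i|\le C$. Entrywise, we have

$$\dot X_i\ge-CX_i+c\,\mathrm{diag}(p)WX_i.$$

The matrix $\exp(c\,\mathrm{diag}(p)W)$ has positive entries. Comparison on $[t-1,t]$ thus gives $\pi_{ik}(t)\ge c$ for $t\ge1$. We restart the clock at time $1$, which increases $D$ by at most $C$. The weights are now bounded above and below, so Lemma 4 applies.

Let $(Qz)_k=\sum_lW_{kl}(p_kz_l-z_kp_l)$. Since $f$ is Lipschitz,

$$\dot\pi_i=f(\bar r,\bar r)\,Q\pi_i+O(|g_i|+\sigma).$$

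We have $Qp=0$. For zero-sum $z$, irreducibility gives

$$\sum_k\frac{z_k(Qz)_k}{p_k}=-\frac12\sum_{k,l}W_{kl}p_kp_l\Big(\frac{z_k}{p_k}-\frac{z_l}{p_l}\Big)^2\le-c\sum_k\frac{z_k^2}{p_k}.$$

Change time as in Theorem 9, with $\lambda=(p^\top Wp)\,w(\bar r,\bar r)$. For a constant $c_0>0$, the two displays imply

$$\|\pi_i(t)-p\|_1\le Ce^{-c_0t}+C\int_0^te^{-c_0(t-s)}\big(|g_i(s)|+\sigma(s)\big)\,ds.$$

Substitute $|g_i(s)|\le|g_i(t)|+C\int_s^t\sigma$, exchange the integrals, and apply the Cauchy–Schwarz inequality. This yields

$$\|\pi_i-p\|_1\le C(|g_i|+\sqrt\omega),\qquad \omega(t):=e^{-c_0t}+\int_0^te^{-c_0(t-s)}\sigma^2(s)\,ds.$$

The function $\omega$ is bounded. The inequality $\sigma^2\le C\omega$ is clear for $t\le1$, and follows from Lemma 4(iii) for $t\ge1$. The other two conditions in (9) follow from $\dot\omega=\sigma^2-c_0\omega$ and Lemma 4(i). Finally, the rescaled weights satisfy $|w_{ij}-1|\le C(|g_i|+|g_j|+\sqrt\omega)$, which gives (8). Proposition 8 applies. ∎

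## IV. Slow Convergence of Pair-Dependent Imitation Dynamics

Fix $\phi$ as in Example 2, a tolerance $\eta\in(0,1)$, and an exponent $\alpha\in(0,1/2)$. We construct slow solutions of (7) with $|K_{ij}-1|\le\eta$. After rescaling time, we may assume $\phi'(0)=1$. In this section, $C$, $c$, and the constants in $O(\cdot)$ depend only on $\phi$ and $\eta$.

The population will pass through a long sequence of pairs of actions. An action that is not in use has an excess reward that oscillates with a small amplitude $\mu$, around a mean of order $\mu^2$. Its sensitivity is slightly larger when it is losing than when it is winning. It therefore declines, although its pair is better than the one in use. Anagnostides et al. [10] also use oscillating rewards to keep profitable coordinates inactive, for follow-the-regularized-leader with a nonconcave objective. With a concave potential, (1) rules out a long delay for the replicator equation, so here the effect has to come from $K$.

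### A. The game

Put $\gamma=\eta/30$ and $\Omega=40/\gamma$, and define

$$\beta(z)=\sin^2z\,\cos\big(\Omega\log|\tan(z/2)|\big),$$

with $\beta=0$ on $\pi\mathbb Z$.

**Lemma 11.** The function $\beta$ is $\pi$-periodic and has a Lipschitz derivative, with $\beta'(0)=0$. For every bounded interval $I$, either endpoint $z_0$ of $I$, and either sign,

$$\int_I(\gamma|\beta|\pm\beta)\,e^z\,dz\ge\frac\gamma4\int_Ie^z\sin^2z\,dz-e^{z_0}|\sin z_0|^3.$$

Fix $\nu\in(1/2,1-\alpha)$, and define

$$h_k=(k+k_0)^{-\nu},\qquad \theta_k=\sum_{l=0}^{k-1}h_l,\qquad q_k=\sum_{l=0}^{k-1}h_l^2,\qquad t_k=Te^{\theta_k}.$$

The parameters are chosen in the following order. First, $\mu>0$ is small in terms of $\phi$ and $\eta$. Next, the integer $k_0$ is so large that $\sum_lh_l^2\le\mu^3$. Finally, $T$ is large. Since $\theta_k$ grows like a power of $k$, we may assume that, for all $k\ge0$,

$$k+k_0\le t_k^{0.01},\qquad t_k^{-0.01}\le h_k\le\mu,\qquad h_kt_k\le t_{k+1}-t_k\le2h_kt_k.\tag{18}$$

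None of these choices depends on the integer $N$ introduced next. The dynamics starts at time $t_0=T$.

There are $N+1$ pairs of actions, indexed by $j=0,\dots,N$. The two actions $i$ of a pair have signs $e_i=1$ and $e_i=-1$. The index of the pair containing $i$ is denoted by $j=j(i)$.

Consider the Sobolev space $H^2(\mathbb R/\pi\mathbb Z)$, which contains $\beta$. Let $y(z)$ be the element that represents evaluation at $z$. Its norm does not depend on $z$. Since the space embeds in $C^1$, we have $\|y(z)-y(z')\|\le C|\sin(z-z')|$. Testing against $\sin^2(\cdot-z')$ shows that $\|y(z)-y(z')\|\ge c$ if $|z-z'|\in[1,2]$. Put

$$y_j=4\mu\|\beta\|\,y(\theta_j),\qquad b_j=\frac{\beta(\cdot-\theta_j)}{4\|\beta\|},\qquad a_i=y_j-e_ib_j.$$

Then $\|b_j\|=1/4$, and $\|y_j\|\le1/4$ for small $\mu$. Define the game by

$$r(x)=Rx,\qquad R_{ii'}=\tfrac12+q_{j(i)}-\langle a_i,a_{i'}\rangle\in[0,1].$$

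It is a $1$-smooth concave game, with potential

$$\Phi(x)=\sum_ix_iq_{j(i)}-\frac12\Big\|\sum_ix_ia_i\Big\|^2.$$

Let $\hat x^k$ give mass $1/2$ to each action of pair $k$. Since $\langle b_j,y_k\rangle=\mu\beta(\theta_k-\theta_j)$,

$$g_{ik}:=g_i(\hat x^k)=q_j-q_k+\tfrac12\|y_j-y_k\|^2+e_i\mu\beta(\theta_k-\theta_j).\tag{19}$$

Thus $g_{ik}=O(\mu)$ always, $g_{ik}=0$ if $j=k$, and

$$g_{ik}=(1+O(\mu))(q_j-q_k)\qquad\text{if }|j-k|=1.\tag{20}$$

All the configurations $\hat x^k$ are far from optimal. Indeed, $\Phi(\hat x^k)=q_k-\frac12\|y_0\|^2$. For large $N$, choose $l\le N$ with $\theta_l\in[1,2]$. The midpoint of $\hat x^0$ and $\hat x^l$ has potential at least $-\frac12\|y_0\|^2+\frac18\|y_0-y_l\|^2$. Hence

$$\Gamma(\hat x^k)\ge c\mu^2-\mu^3=:2\varepsilon>0.\tag{21}$$

### B. The sensitivities

Give each action $i$ with $j\ge1$ a parameter $\zeta_i\in[-1,j]$. It marks the stage at which the sensitivities stop suppressing $i$ and start helping it. Put

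$$s_{ik}=\mathrm{sgn}\big(e_i\beta(\theta_k-\theta_j)\big),\qquad \xi_{ik}=\max\big\{-1,\min\{1,1-2(\zeta_i-k)\}\big\}.$$

For $i$ in pair $j$ and $i'$ in pair $k\le j-2$, let

$$K_{ii'}=K_{i'i}=1+2\gamma\,\xi_{ik}s_{ik}-4\gamma\,s_{i'j}.$$

For actions in the same pair or in consecutive pairs, let $K_{ii'}=1$. Then $|K_{ii'}-1|\le6\gamma\le\eta$.

Let $v_i(x)$ be the growth rate of action $i$ in (7). Define the target path by $\hat x(t)=\hat x^k$ on $[t_k,t_{k+1})$, and put $\hat v_i(t)=v_i(\hat x(t))$.

**Lemma 12.** Let $i$ belong to pair $j$, and let $t\in[t_k,t_{k+1}]$ with $k\le N$. For every choice of the parameters $\zeta$:

(i) if $k<j$ and $\zeta_i>k$, then $\int_T^t\hat v_i\le T-c\mu t$;

(ii) if $k<j$ and $\zeta_i\le k$, then $\int_t^{t_j}\hat v_i\ge\frac12h_{j-1}^2(t_j-t)$;

(iii) if $k\ge j+2$, then $\int_{t_{j+1}}^t\hat v_i\le-t^{0.95}$.

*Proof.* We first derive pointwise bounds for $k\ne j$. Since $g_{ik}=O(\mu)$, we can write $v_i(\hat x^k)=\bar Kg_{ik}$, where $\bar K$ is within $\gamma$ of the average of $K_{ii'}$ over the two actions $i'$ of pair $k$. In particular, $|\bar K-1|\le1/4$.

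For $k\le j-2$, that average equals $1+2\gamma\xi_{ik}s_{ik}$, because the two values of $s_{i'j}$ cancel. For $k\ge j+2$, it is within $2\gamma$ of $1-4\gamma s_{ik}$. Thus, when $|j-k|\ge2$ and $s_{ik}\ne0$:

- $s_{ik}(\bar K-1)\ge\gamma$ if $\zeta_i\le k<j$;
- $s_{ik}(\bar K-1)\le-\gamma$ if $k>j$ or $k+1\le\zeta_i$.

Put $\delta=q_j-q_k$, $z_k=\theta_k-\theta_j$, and $z=\log(t/t_j)$. Then $|z-z_k|\le h_k\le|z_k|$. We claim that

$$|\delta|\ge\tfrac14h_k\min\{1,|z_k|\}.$$

For $j<k$, this holds because $h_l$ is decreasing. For $j>k$, it holds because the terms $h_l$ with $k\le l<2k+k_0$ are at least $h_k/2$ and have sum at least $1/2$.

The derivatives of $\beta$ and $\sin^2$ at a point $u$ are $O(\min\{1,|u|\})$. By the claim, replacing $z_k$ by $z$ changes either function by $O(|\delta|)$. For small $\mu$, (19) therefore gives

$$v_i(\hat x^k)\ge\tfrac12\delta+\mu\big(e_i\beta(z)+\gamma|\beta(z)|\big)\tag{22}$$

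if $\zeta_i\le k<j$, and

$$v_i(\hat x^k)\le\delta+\tfrac12|\delta|+C\mu^2\sin^2z+\mu\big(e_i\beta(z)-\gamma|\beta(z)|\big)\tag{23}$$

if $k>j$ or $k+1\le\zeta_i$. These bounds include the case $|j-k|=1$, by (20) and because then $|\beta(z)|\le C|\delta|$.

We now integrate, using $dt=t_je^z\,dz$ and Lemma 11. For small $\mu$, the term $C\mu^2\sin^2z$ uses up at most half of the term $\frac{\mu\gamma}4\sin^2z$ supplied by that lemma.

(i) Inequality (23) holds on $[T,t_k)$. The function $\sin^2z$ has the antiderivative $\frac t2\big(1-\frac15(\cos2z+2\sin2z)\big)$ with respect to $t$, and this lies between $t/4$ and $t$. Hence

$$\int_T^{t_k}\hat v_i\le2\mu^3t_k+\mu T-\frac{\mu\gamma}8\Big(\frac{t_k}4-T\Big).$$

By (18), the interval $[t_k,t]$ contributes at most $C\mu^2t_k$. This proves (i).

(ii) Integrate (22), using $z_0=0$ and $\delta\ge h_{j-1}^2$.

(iii) Integrate (23), using $z_0=h_j$ and $\delta\le-h_j^2$. Since $t-t_{j+1}\ge h_{j+1}t_{j+1}\ge h_jt_{j+1}/2$,

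$$\int_{t_{j+1}}^t\hat v_i\le\mu h_j^3t_{j+1}-\tfrac12h_j^2(t-t_{j+1})\le-\tfrac14h_j^2(t-t_{j+1})\le-\tfrac14h_{k-1}^3t_{k-1}.$$

By (18), this is at most $-t^{0.95}$ for large $T$. ∎

### C. A trajectory that follows the target path

Each action has to become common at the right time. We arrange this for all actions at once by a fixed point argument.

**Lemma 13.** There are parameters $\zeta$ and an initial configuration with $x_i(T)\ge e^{-2T}/N$ for all $i$, such that the solution of (7) satisfies

$$\|x(t)-\hat x^k\|_1\le t^{-1/5},\qquad t_k+\sqrt{t_k}\le t\le t_{k+1},\quad 0\le k<N.\tag{24}$$

*Proof.* *Step 1: choice of the parameters.* Write $u_i=\log x_i$. For $1\le j\le N$, let $\rho_j=\max\{j^{-2},1/N\}$, so that $\sum_j\rho_j\le3$. Define the barriers

$$B_j(t)=\log(\rho_j/t)-\min\big\{t^{2/3},\tfrac14h_{j-1}^2(t_j-t)\big\},\qquad T\le t\le t_j.$$

For $i$ in pair $j\ge1$, set $u_i(T)=\log\rho_j-2T$ if $\zeta_i\ge0$, and $u_i(T)=B_j(T)$ if $\zeta_i=-1$. Interpolate linearly in between. These actions have total initial mass at most $6/T$. Divide the remaining mass equally within pair $0$. For large $T$, every initial share is at least $e^{-2T}/N$.

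The quantity

$$J_i(\zeta)=\max_{T\le t\le t_j}\big(u_i(t)-B_j(t)\big)$$

is continuous in $\zeta$. Consider the map that sends each $\zeta_i$ to the point of $[-1,j]$ nearest to $\zeta_i+J_i(\zeta)$. By Brouwer's theorem it has a fixed point, which we use from now on. At this point, $J_i<0$ would force $\zeta_i=-1$, and then $J_i\ge0$ by the initial condition. Thus

$$J_i\ge0,\qquad\text{and}\qquad J_i>0\ \Longrightarrow\ \zeta_i=j.\tag{25}$$

Let $\bar t$ be the largest time in $[T,t_N]$ such that $\int_T^t\|x-\hat x\|_1\le t^{0.9}$ for all $t\in[T,\bar t\,]$. The functions $v_i$ are bounded by $C$ and are $C$-Lipschitz for $\|\cdot\|_1$. Hence

$$\Big|u_i(t)-u_i(s)-\int_s^t\hat v_i\Big|\le Ct^{0.9},\qquad T\le s\le t\le\bar t.\tag{26}$$

In Steps 2–4, all times considered are at most $\bar t$.

*Step 2: the other pairs are rare.* By Lemma 12(i) and (26),

$$k<j,\quad\zeta_i>k,\quad t\in[t_k,t_{k+1}]\quad\Longrightarrow\quad u_i(t)\le\log\rho_j-c\mu t+Ct^{0.9}<B_j(t).\tag{27}$$

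Therefore $u_i(t)\le B_j(t)$ for $t\le t_j$. If $J_i=0$, this holds by definition. If $J_i>0$, it follows from (25) and (27).

For $j\le k-2$, Lemma 12(iii) and (26) give $u_i(t)\le-t^{0.9}$ on $[t_k,t_{k+1}]$. On this interval, the total mass outside pairs $k-1$ and $k$ is thus at most $7/t$.

At time $t_k$, that mass is at most $\exp(-t_k^{2/3})$. Indeed, for $j>k$, (18) gives $\frac14h_{j-1}^2(t_j-t_k)\ge\frac14t_{j-1}^{0.97}\ge t_k^{2/3}$.

*Step 3: a pair that arrives on time takes over.* Suppose that

$$x_i(t_k)\ge t_k^{-2}\qquad\text{for both actions of pair }k.\tag{28}$$

We prove (24) for this $k$. Restrict $x(t_k)$ to pairs $k-1$ and $k$ (to pair $0$ if $k=0$), normalize it, and let $\tilde x$ be the solution started from this point at time $t_k$. The vector field is $C$-Lipschitz for $\|\cdot\|_1$. By Step 2 and Gronwall's inequality, at time $t_k+\sqrt{t_k}$ we have

$$\|x-\tilde x\|_1\le2\exp\big(C\sqrt{t_k}-t_k^{2/3}\big)\le1/t_k.$$

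In this sub-game all sensitivities equal $1$, and $\hat x^k$ is a Nash equilibrium by (20). Theorem 9 applies to $\tilde x$, with relative entropy at most $2\log t_k$. Since $\Phi(x(t))$ is nondecreasing, it follows that

$$\Phi(\hat x^k)-\Phi(x(t))\le Ct_k^{-1/2}\log t_k,\qquad t\ge t_k+\sqrt{t_k}.$$

Because $\Phi$ is quadratic,

$$\Phi(\hat x^k)-\Phi(x)=-\sum_ix_ig_{ik}+\frac12\Big\|\sum_ix_ia_i-y_k\Big\|^2.$$

Here $g_{ik}=0$ on pair $k$ and $g_{ik}\le-h_k^2/2$ on pair $k-1$. The other pairs have mass at most $7/t$. In the time range of (24), the mass outside pair $k$ is therefore at most $Ct^{-0.46}$, and

$$\Big\|\sum_ix_ia_i-y_k\Big\|\le Ct^{-0.24}.$$

Since $\|b_k\|=1/4$, the two shares in pair $k$ differ by at most $Ct^{-0.24}$. This proves (24) for large $T$.

*Step 4: the next pair arrives on time.* Assume (24) for $k=j-1$, and let $i$ belong to pair $j$. By (25), there is $t^*\le t_j$ with $u_i(t^*)\ge B_j(t^*)$. We claim that

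$$u_i(t_j)-u_i(t^*)\ge\tfrac14h_{j-1}^2(t_j-t^*).\tag{29}$$

If $t^*\ge t_{j-1}+\sqrt{t_{j-1}}$, then (18), (20), and (24) give

$$v_i\ge\tfrac12h_{j-1}^2-Ct^{-1/5}\ge\tfrac14h_{j-1}^2$$

on $[t^*,t_j]$, and (29) follows.

Otherwise, $h_{j-1}^2(t_j-t^*)\ge\frac12t_{j-1}^{0.97}$. Choose $k<j$ with $t^*\in[t_k,t_{k+1}]$. By (27), $\zeta_i\le k$. Now (29) follows from Lemma 12(ii) and (26).

By (29) and the definition of $B_j$, we have $x_i(t_j)\ge\rho_j/t^*\ge t_j^{-2}$. This is (28) for pair $j$.

*Step 5: conclusion.* Condition (28) holds for $k=0$. By Steps 3 and 4, (24) holds up to time $\bar t$. By (18), at most $\bar t^{\,0.01}$ of the times $t_k$ lie in $[T,\bar t\,]$. Hence

$$\int_T^{\bar t}\|x-\hat x\|_1\le2\bar t^{\,0.51}+\tfrac54\bar t^{\,0.8}<\bar t^{\,0.9}.$$

By continuity and the maximality of $\bar t$, we conclude that $\bar t=t_N$. ∎

**Theorem 14.** Let $\phi$ be as in Example 2, and let $\eta\in(0,1)$. There is $\varepsilon>0$ such that, for every $\alpha\in(0,1/2)$ and all sufficiently large $m$, one can find:

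- a game $r(x)=Rx$ with $R\in[0,1]^{m\times m}$ and a concave potential;
- a symmetric matrix $K$ with $|K_{ij}-1|\le\eta$;
- an initial configuration with $|mx_i(0)-1|\le\eta$ for all $i$;

for which the solution of (7) satisfies

$$\max_i r_i(x(t))-\bar r(x(t))\ \ge\ \Gamma(x(t))\ \ge\ \varepsilon,\qquad 0\le t\le\exp(m^\alpha).$$

For the same game and initial configuration, setting all $K_{ij}=1$ gives $\Gamma(x(t))\le C(\log m)/t$.

*Proof.* Take $N=\lfloor\eta e^{-2T}m/2\rfloor$ in Lemma 13. By (21) and (24), $\Gamma(x(t_N))\ge\varepsilon$ for large $m$. By monotonicity, $\Gamma\ge\varepsilon$ throughout $[T,t_N]$.

We have $mx_i(T)\ge2/\eta$. Choose integers $n_i$ with $|n_i-mx_i(T)|<1$ and $\sum_in_i=m$. Replace action $i$ by $n_i$ copies that inherit its entries of $R$ and $K$, and divide its initial mass equally among them. The new game has $m$ actions and a concave potential, and the total shares of the copies evolve as before. Since $n_i\ge1/\eta$, each initial share lies in $[(1-\eta)/m,(1+\eta)/m]$.

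Shift the initial time to $0$. The quantity $\log(t_N-T)$ grows like $m^{1-\nu}$, and $1-\nu>\alpha$. This proves the lower bound. The last assertion follows from Theorem 9. ∎

In particular, Theorem 9 becomes false if any fixed positive constant is added to the right-hand side of (4). Regular dynamics do converge eventually, as the following bound shows.

**Proposition 15.** Let $x(t)$ solve a $\kappa$-regular imitation dynamics in an $L$-smooth concave game, with $x(0)$ of full support, and let $\varepsilon\in(0,1)$. Then $\Gamma(x(t))<\varepsilon$ for all $t\ge D\exp(C_\varepsilon16^m)$, where $D=1+\mathrm{KL}(x^*\|x(0))$ and $C_\varepsilon$ depends only on $\varepsilon,\kappa,L$.

*Proof.* Here constants depend on $\kappa$ and $L$. For each nonempty $\mathcal S\subseteq\mathcal A$, fix a maximizer $x^{\mathcal S}$ of $\Phi$ among the configurations supported on $\mathcal S$.

Given $x$, take $\mathcal S=\{i:g_i(x)\le\sqrt{\sigma(x)}\}$. By Chebyshev's inequality, its complement has $x$-mass at most $\sigma$. Thus $x^{\mathcal S}\cdot g(x)\le\sqrt\sigma$ and $x\cdot g(x^{\mathcal S})\le\sigma$. By (2) and Lemma 2,

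$$\|g(x)-g(x^{\mathcal S})\|_\infty^2\le48L\sqrt\sigma.$$

Fix $s$, and let $\ell(t)=\|g(t)-g(s)\|_\infty$. Put $\sigma_0=c\,\varepsilon^416^{-m}$, with $c$ small. At times when $\sigma\le\sigma_0$, the value $\ell(t)$ lies in a fixed union of at most $2^m$ intervals, of total length at most $\varepsilon/8$. At almost all other times, Lemma 4 gives $\dot\Phi\ge c\sigma_0|\dot\ell|$. For $\ell$ to reach $\varepsilon/4$, the potential must therefore gain at least $c\,\varepsilon^516^{-m}$.

By Lemma 7, as long as $\Gamma\ge\varepsilon$, such a gain occurs each time $D+t$ is multiplied by $1+\Lambda$. The total gain is at most $1$, which proves the claim. ∎

## V. Examples

**Example 3 (Congestion games).** Let the actions be distinct subsets of $n$ resources, such as the paths of a graph with $n$ links. Let

$$r_i(x)=\sum_{e\in i}\psi_e\Big(\sum_{j\ni e}x_j\Big),$$

with nonincreasing Lipschitz functions $\psi_e$, normalized so that $r_i\in[0,1]$ on $\mathcal X$. Extend each $\psi_e$ by constants outside $[0,1]$. This is an $L$-smooth concave game with $L=\max\{1,\max_i\sum_{e\in i}\mathrm{Lip}(\psi_e)\}$. Since $m\le2^n$, every rule of Example 1 reaches $\Gamma\le\varepsilon$ from the uniform configuration by time $Cn/\varepsilon$, where $C$ depends only on the rule and on $L$.

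**Example 4 (Optimality of the rate).** Let $r_1=2\varepsilon\le1$ and $r_i=0$ for $i\ne1$. From the uniform configuration, every $\kappa$-regular dynamics has $x_1(t)\le e^{2\kappa\varepsilon t}/m$. Hence $\Gamma=2\varepsilon(1-x_1)\ge\varepsilon$ until time $\log(m/2)/(2\kappa\varepsilon)$. The order $(\log m)/t$ in Theorem 9 cannot be improved for any such rule.

**Example 5 (Perturbed Shahshahani metrics).** For $\phi(z)=z$, equation (7) is the gradient flow of $\Phi$ for the metric whose inverse is

$$\frac12\sum_{i,j}K_{ij}x_ix_j(\delta^{(i)}-\delta^{(j)})(\delta^{(i)}-\delta^{(j)})^\top.$$

The choice $K_{ij}=1$ gives the Shahshahani, or Fisher–Rao, metric. By Theorem 14, the rate implied by (1) can be destroyed by a change of metric with distortion arbitrarily close to $1$, even for concave quadratic objectives.

## VI. Conclusion and Further Work

In smooth concave games, replacing proportional imitation by another smooth nondegenerate reward-based rule costs at most a constant factor in worst-case convergence time. Letting the sensitivity depend slightly on the actions being compared can raise that time from logarithmic in $m$ to $\exp(m^{1/2-o(1)})$.

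Three questions remain open. First, the constant produced by the proof of Theorem 9 is exponentially large in $L$ and $\kappa$, whereas (1) does not involve $L$ at all; its true size is unknown. Second, the worst case for regular dynamics lies between the lower bound of Theorem 14 and the doubly exponential bound of Proposition 15. Third, the slow games constructed here have linear rewards and concave potentials, but we have not realized them as congestion games in the sense of Example 3.

## Appendix

*Proof of Lemma 2.* By concavity, $B(z)=\Phi(x)+r(x)\cdot(z-x)-\Phi(z)$ is nonnegative on $\mathcal H$. Put $e=g(x)-g(y)$ and $b=\Phi(x)-\Phi(y)\ge0$. For every real $\tau$, the Lipschitz bound gives

$$0\le B\big(y+\tau(\delta^{(j)}-\delta^{(i)})\big)\le B(y)-\tau(e_i-e_j)+2L\tau^2.$$

Thus $(e_i-e_j)^2\le8LB(y)$. Moreover, $y\cdot e=y\cdot g(x)=B(y)-b$ has absolute value at most $\min\{1,B(y)+b\}$. Hence

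$$\|e\|_\infty\le(\sqrt{8L}+1)\sqrt{B(y)+b}\le4\sqrt{L\big(y\cdot g(x)+2b\big)}.\qquad∎$$

*Proof of Lemma 4.* As in [1], symmetry of the weights gives

$$\dot\Phi=\frac12\sum_{i,j}x_ix_jw_{ij}(g_i-g_j)^2.$$

The same sum with unit weights equals $\sigma^2$, which proves (i). Part (ii) follows from (5), using $|g_i-g_j|\le1$ and $\sum_jx_j|g_j|\le\sigma$. It implies $\|\dot x\|_1\le2\kappa\sigma$. Each $g_i$ is $(2L+1)$-Lipschitz on $\mathcal X$, so $\|\dot g\|_\infty\le C\sigma$. Finally,

$$(\sigma^2)'=\sum_ix_iv_ig_i^2+2\sum_ix_ig_i\dot g_i,$$

and both terms are at most $C\sigma^2$ in absolute value. ∎

*Proof of Lemma 11.* Let $\vartheta(z)=\log|\tan(z/2)|$. Then $\vartheta(z+\pi)=-\vartheta(z)$ and $\vartheta'=1/\sin z$. It follows that $\beta$ is $\pi$-periodic, that $|\beta'|\le C|\sin z|$, and that $\beta''$ is bounded outside $\pi\mathbb Z$.

Put $F(z)=e^z\sin^3z$ and $P=\int_Ie^z\sin^2z\,dz$, so that $\int_I|F'|\le4P$. For $b>0$, the function $F\sin(b\vartheta)$, extended by zero on $\pi\mathbb Z$, is locally Lipschitz. Integration by parts gives

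$$\Big|\int_Ie^z\sin^2z\,\cos(b\vartheta)\,dz\Big|=\frac1b\Big|\int_IF\,(\sin b\vartheta)'\,dz\Big|\le\frac{2|F(z_0)|+8P}b.$$

Use this with $b=\Omega$ and $b=2\Omega$, together with $|\beta|\ge\frac12\sin^2z\,(1+\cos2\Omega\vartheta)$. We obtain

$$\int_I(\gamma|\beta|\pm\beta)\,e^z\,dz\ge\frac\gamma2P-\frac5{4\Omega}\big(2|F(z_0)|+8P\big)\ge\frac\gamma4P-|F(z_0)|.\qquad∎$$
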